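# The Exact Bayes Risk of Incoherent Frames of Redundancy at Least Three, and an SNR Wall for All Frames, in Non-AWGN Phase Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the model $y_k=|\langle x,f_k\rangle+\mu_k|^2$, $1\le k\le m$, for a white Gaussian signal $x\in\mathbb C^n$ and i.i.d. noise $\mu_k\sim\mathbb C\mathcal N(0,\rho^2)$. For every incoherent sequence of frames with $m/n\to\delta\ge3$ and every $\rho>0$, we find the limit of the minimum mean-square error when a pilot (a noisy copy of $x$, of any fixed positive strength) is available to fix the phase. The frames may be deterministic. For unit-norm tight frames, incoherence means only that the coherence tends to zero. The limit is given by scalar equations built from the Fisher information of the model, and a polynomial-time iteration reaches it to any fixed accuracy. As the pilot vanishes, the formula becomes a lower bound for all estimators and the exact risk of list estimators of vanishing rate. We also prove that when the ratio of the upper frame bound to $\rho^2$ stays below a constant smaller than one, no frames of any kind allow an estimate that remains correlated with $x$ as $n\to\infty$.**

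## I. Introduction

In the *phase retrieval* problem a vector $x\in\mathbb C^n$ must be estimated, up to a unimodular factor, from the magnitudes of its coefficients in a frame $\{f_1,\dots,f_m\}$. We write $F$ for the analysis operator, $(Fx)_k=\langle x,f_k\rangle$. The frame operator is $\mathbf S=F^*F$, the Gram matrix is $C=FF^*$, and the frame bounds are $0<A\le B$. We consider noise that enters before the magnitude is taken:

$$y_k=|\langle x,f_k\rangle+\mu_k|^2,\qquad \mu_k\ \text{i.i.d.}\ \mathbb C\mathcal N(0,\rho^2).\tag{1.1}$$

Balan [1] computed the Fisher information matrix of this model. In real coordinates $\xi\in\mathbb R^{2n}$, where $|\langle x,f_k\rangle|^2=\langle\Phi_k\xi,\xi\rangle$, it is

$$\mathbb I(\xi)=\frac4{\rho^2}\sum_{k=1}^mG_2\Big(\frac{\langle\Phi_k\xi,\xi\rangle}{\rho^2}\Big)\frac{\Phi_k\xi\xi^T\Phi_k}{\langle\Phi_k\xi,\xi\rangle},\tag{1.2}$$

$$G_2(r)=e^{-r}\int_0^\infty\frac{I_1^2}{I_0}(2\sqrt{ry})\,ye^{-y}dy-r,\tag{1.3}$$

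with $I_0,I_1$ the modified Bessel functions. The resulting Cramér–Rao bound is local and concerns unbiased estimators. It does not say what error can actually be achieved with a given frame at a given noise level.

That question has sharp answers for some random frames. The optimal error is known for i.i.d. matrices [2] and for Gaussian matrices multiplied by an independent factor [12]. The weak recovery threshold is known for Gaussian frames [15] and, at vanishing noise, for Haar frames [7]. A formula for unitarily invariant ensembles is conjectured in [12], where simulations suggest that structured matrices behave in the same way. The universality theorems of [5], [6], [8], [19] support this, but they describe particular classes of algorithms rather than the best estimator. We know of no published proof of such a formula for the optimal error with an explicit family of frames.

We treat the following class. A sequence of frames, normalized by $\sum_k\|f_k\|^2=m$, is *incoherent* if $m/n\to\delta<\infty$, the bounds $A,B$ do not depend on $n$, the eigenvalue distribution of $\mathbf S$ converges to a law $\nu$, and

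$$\max_{k,l}\Big|\Big(C^j-\tfrac1m\operatorname{tr}(C^j)I\Big)_{kl}\Big|\to0\quad\text{for every }j\ge1.\tag{1.4}$$

For unit-norm tight frames, (1.4) says only that $\max_{k\ne l}|\langle f_k,f_l\rangle|\to0$, at any rate. Equiangular tight frames with convergent redundancy and unions of a fixed number of mutually unbiased bases are examples. We assume $\delta\ge3$. This excludes no phase retrievable frames, since those have $m\ge4n-o(n)$ [10].

Throughout, $x\sim\mathbb C\mathcal N(0,I_n)$. As in [2], [12], the phase is fixed by a *pilot* $z$ of strength $t>0$:

$$z=\sqrt t\,x+\zeta,\qquad \mathrm{mmse}_n(t)=\tfrac1n\mathbb E\|x-\mathbb E[x\mid y,z]\|^2,\tag{1.5}$$

where $\zeta\sim\mathbb C\mathcal N(0,I_n)$ and $x,\mu,\zeta$ are independent.

Theorem 3.1 shows that, for incoherent frames with $\delta\ge3$, the limit of $\mathrm{mmse}_n(t)$ equals the error of a linear model in which the phases are kept and the noise variance is raised from $\rho^2$ to $1/\tau$. The number $\tau$ is determined by $t$, $\rho$, $\nu$ and the function $G_2$. Theorem 5.1 describes the limit $t\to0$. Theorem 6.1 needs no incoherence and gives a signal-to-noise ratio (SNR) below which every frame fails.

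Several of our tools come from earlier work. The iteration is a form of vector approximate message passing [18], and the potential (3.17) is of the expectation consistent type [17]. Proving optimality by integrating the error of an algorithm is the area argument of [13], [4]. Expansions in trees and cactus graphs appear in [11], [19], [8]. The new steps are an inequality for $G_2$ that excludes multiple fixed points, a phase randomization that lets the area argument run in the noise level, and a cactus estimate that needs no rate in (1.4).

## II. The Averaged Fisher Information

Average the function (1.3) over a Gaussian coefficient:

$$\Gamma(s)=\int_0^\infty G_2(sr)e^{-r}dr,\qquad s>0.\tag{2.6}$$

For $\sigma>0$ put $V=1/(1+\sigma)$ and $s=(1-V)/(V+\rho^2)$. The *scalar model* is the triple $(h,a,w)$ with independent increments

$$h\sim\mathbb C\mathcal N(0,1-V),\quad a-h\sim\mathbb C\mathcal N(0,V),\quad w-a\sim\mathbb C\mathcal N(0,\rho^2).\tag{2.7}$$

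Here $a$ is a frame coefficient, $h$ is a prediction of it, and $|w|$ is observed. Define

$$\hat w=\mathbb E[w\mid h,|w|]=|w|\frac{I_1}{I_0}\Big(\frac{2|h||w|}{V+\rho^2}\Big)\frac h{|h|},\qquad e_\sigma(h,|w|)=h+\frac{\hat w-h}{\Gamma(s)},\tag{2.8}$$

$$\frac1{T(\sigma)}=\frac{V+\rho^2}{\Gamma(s)}-V.\tag{2.9}$$

Thus $e_\sigma$ is one Fisher scoring step at noise level $V+\rho^2$. By (1.3), $\mathbb E|\hat w-h|^2=(V+\rho^2)\Gamma(s)$. Also $\mathbb E[a-h\mid h,|w|]=V(\hat w-h)/(V+\rho^2)$. It follows that $e_\sigma-a$ is orthogonal to $a$ and $h$, and that

$$\mathbb E|e_\sigma-a|^2=\frac1{T(\sigma)},\qquad \mathbb E\big|a-\mathbb E[a\mid h,|w|]\big|^2=\frac1{1+\sigma+T(\sigma)}.\tag{2.10}$$

*Lemma 2.1:* For $q>0$ the function $D(q)=1-2G_2(q/2)$ satisfies

$$\frac{2\log(1+q)}{q(2+q)}\le D(q)\le\frac1{1+q}.\tag{2.11}$$

*Proof.* Let $\theta=\sqrt q$, let $Z_1,Z_2$ be independent standard real Gaussians, and put $Y=(\theta+Z_1)^2+Z_2^2$. Formula (1.3) says that $D(q)=\mathbb E\operatorname{Var}(Z_1\mid Y)$. Linear regression of $Z_1$ on $Y$ gives the upper bound.

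For a polynomial $g$ in $Z_1,Z_2$ put $\mathcal Ag=(\theta+Z_1)\partial_2g-Z_2\partial_1g-\theta Z_2g$. Integration by parts on the circles $Y=\text{const}$ gives $\mathbb E[\mathcal Ag\mid Y]=0$. Hence
$$D(q)\ge(\mathbb E[Z_1\mathcal Ag])^2/\mathbb E(\mathcal Ag)^2.$$
The Hermite products $H_{ij}=He_i(Z_1)He_j(Z_2)$ are orthogonal with squared norms $i!j!$, and
$$\mathcal AH_{ij}=jH_{i+1,j-1}-iH_{i-1,j+1}-\theta H_{i,j+1}.$$
Take $g=H_{01}+c_1H_{11}+c_2H_{03}+c_3H_{21}+c_4H_{13}$. Then $\mathbb E[Z_1\mathcal Ag]=1$ and
$$\mathbb E(\mathcal Ag)^2=1+2c_1^2+2(c_1+\theta)^2+2d_1^2+24d_2^2+6c_3^2+4(3c_4-\theta c_3)^2+24qc_4^2,$$
where $d_1=3c_2-2c_3-\theta c_1$ and $d_2=c_4+\theta c_2$.

For fixed $c_1$, the only constraint on $d_1,d_2,c_3,c_4$ is $-d_1+\frac3\theta d_2-2c_3-\frac3\theta c_4=\theta c_1$. Under this constraint the last five terms have minimum $q^2c_1^2/(q/2+Q)$, where
$$Q=\frac38+\frac{9+54q+16q^2}{36+24q+16q^2}=\frac{11}8+\frac{30q-27}{36+24q+16q^2}.$$
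Minimizing over $c_1$ gives $1/D(q)\le1+q+q^3/(q^2+2q+4Q)$.

We claim that $Q\ge q-\frac5{28}q^2$. For $q\le0.9$ we have $Q\ge\frac58+\frac56q\ge q$. For $q\ge0.9$ we have $Q\ge\frac{11}8$, which suffices outside $[2,4]$. On $[2,4]$ we have $Q\ge\frac{11}8+\frac{33}{388}>\frac75$, and $\frac75$ is the maximum of the parabola. Therefore
$$\frac1{D(q)}\le1+q+\frac{q^2}{6+2q/7}\le1+q+\frac{q^2}{6+\frac{2q^2}{10+7q}}=\frac{(2+q)(30+36q+9q^2)}{2(30+21q+q^2)}.$$
Finally, $\log(1+q)\le q(30+21q+q^2)/(30+36q+9q^2)$. Indeed, the right side minus the left side vanishes at $0$ and has derivative $q^5/[(1+q)(10+12q+3q^2)^2]$. This proves the lower bound. □

*Lemma 2.2:* The functions $\Gamma(s)$ and $\beta(s)=s/\Gamma(s)-1-2s$ are nondecreasing. Moreover $\beta(0+)=0$ and $\beta(s)\le\frac25(1+s)$.

*Proof.* Put $D_j(s)=\int_0^\infty D(2sr)r^je^{-r}dr$. Then $D_0=1-2\Gamma$ and $sD_0'=D_1-D_0$, so
$$\beta'=\frac{2(D_1-D_0^2)}{(1-D_0)^2}.$$
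By (2.11),
$$D(q)\ge\int_0^1\frac{dp}{(1+pq)(1+(1-p)q)}\ge\int_0^1D(pq)D((1-p)q)\,dp.$$
Take $q=2sr$ and integrate against $re^{-r}dr$. This gives $D_1\ge D_0^2$, hence $\beta'\ge0$.

The bounds (2.11) also give $D(q)=1-q+O(q^2)$, so $\beta(0+)=0$. Thus $\beta\ge0$, which means $D_0\ge1/(1+2s)$. The upper bound in (2.11) and Jensen's inequality give $D_1\le1/(1+2s)$. Hence $\Gamma'\ge0$.

For the last claim note that $\Gamma(s)/s\ge\int_0^\infty re^{-r}(1+2sr)^{-1}dr$. The Cauchy–Schwarz inequality for the measure $re^{-r}dr$, with test function $r^{-1/2}-\frac17$, yields
$$\frac s{\Gamma(s)}\le\frac{\big(\frac{50}{49}-\frac{\sqrt\pi}7\big)+2s\big(\frac{51}{49}-\frac{3\sqrt\pi}{14}\big)}{\big(\frac{\sqrt\pi}2-\frac17\big)^2}\le\frac{0.768+1.324s}{0.552}\le\frac75+\frac{12}5s.\qquad\square$$

*Lemma 2.3:* The function $T$ is increasing and $0<T<\rho^{-2}$. The ratio $R=\sigma/T(\sigma)$ exceeds $(1+\rho^2)^2$ and tends to this value as $\sigma\to0$. Wherever $R\ge2$, we have $\sigma T'(\sigma)\le T(\sigma)$.

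*Proof.* Put $b=\beta(s)/(1+s)\in[0,\frac25]$, $v=\rho^2s\in(0,1)$ and $\gamma=1/(1+\rho^2)$. Substitution gives

$$\sigma=\frac{(1+\rho^2)s}{1-v},\quad \frac1T=\rho^2+\frac{(1+\rho^2)(1+b)}s,\quad R=(1+\rho^2)^2\Big(1+b+\frac{v(1+b+\gamma)}{1-v}\Big).\tag{2.12}$$

Since $(1+b)/s=(1/\Gamma(s)-1)/(1+s)$ is decreasing, the first two assertions follow.

The last assertion says that $dR/ds\ge0$ when $R\ge2$. This derivative has the sign of $b'(1-v)+\rho^2(1+b+\gamma)$, and Lemma 2.2 gives $b'\ge-b/(1+s)$. Suppose it is negative, and put $p=s/(1+s)$. Then
$$\rho^2<\frac{b(1-p)}{1+b+\gamma},\qquad \frac{v(1+b+\gamma)}{1-v}<bp.$$
The first inequality gives $\rho^2<\frac27$, hence $\gamma>\frac79$, hence $\rho^2<0.19(1-p)$. Therefore
$$R<(1+0.19(1-p))^2(1.4+0.4p).$$
The right side decreases on $[0,1]$ and is less than $2$ at $p=0$. □

The frame enters through the function

$$L(\tau)=\Big(\frac1\delta\int\frac{u\,d\nu(u)}{1+t+\tau u}\Big)^{-1}-1-\tau.\tag{2.13}$$

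*Theorem 2.4:* Let $\nu$ be a probability law on $[A,B]$ with mean $\delta\ge3$, and let $t,\rho>0$. The system

$$\tau=T(\sigma),\qquad \sigma=L(\tau)\tag{2.14}$$

has exactly one positive solution. It is $C^1$ in $(t,\rho)$, increases with $t$, and satisfies $\sigma\ge t$. The sequence $\tau_0=0$, $\sigma_i=L(\tau_i)$, $\tau_{i+1}=T(\sigma_i)$ converges to it.

*Proof.* The first term in (2.13) is a harmonic mean of affine functions of $\tau$. It is therefore concave, and its slope at infinity is $\delta$. Since $L(0)=t$,
$$L'\ge\delta-1\ge2,\qquad \tau L'(\tau)\le L(\tau)-t.$$
The map $L\circ T$ is increasing, bounded, and larger than $t$. Hence $\sigma_i$ increases to a fixed point.

At any fixed point $\sigma\ge2\tau$, so Lemma 2.3 gives $(L\circ T)'(\sigma)\le(\sigma-t)/\sigma<1$. This implies uniqueness, and the implicit function theorem gives smoothness. Monotonicity in $t$ follows from that of $L$. □

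## III. The Bayes Risk

Let $\sigma_i,\tau_i$ be as in Theorem 2.4. Starting from $e^0=0$, compute

$$\begin{aligned}\hat x^i&=\big((1+t)I+\tau_i\mathbf S\big)^{-1}\big(\sqrt t\,z+\tau_iF^*e^i\big),\\ h^i&=F\hat x^i+\frac{\tau_i}{1+\sigma_i}(F\hat x^i-e^i),\\ e^{i+1}_k&=e_{\sigma_i}(h^i_k,\sqrt{y_k}).\end{aligned}\tag{3.15}$$

Each step consists of one linear solve and $m$ scalar operations.

*Theorem 3.1:* Assume the model (1.1), (1.5), with $x\sim\mathbb C\mathcal N(0,I_n)$ and an incoherent sequence of frames with $\delta\ge3$. For every $\rho>0$ and $t>0$,

$$\lim_{n\to\infty}\mathrm{mmse}_n(t)=\mathcal E(t):=\int\frac{d\nu(u)}{1+t+\tau u},\tag{3.16}$$

where $\tau$ solves (2.14). Furthermore $\lim_{i\to\infty}\lim_{n\to\infty}\frac1n\mathbb E\|\hat x^i-x\|^2=\mathcal E(t)$.

For tight frames this reads $\mathcal E(t)=1/(1+t+\delta\tau)$, with $\tau=T(t+(\delta-1)\tau)$.

The proof uses the next lemma, which is proved in Section IV. Write $a=Fx$ and $w=a+\mu$.

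*Lemma 3.2:* Under the same assumptions, for every fixed $i$:

1) $\frac1n\mathbb E\|\hat x^i-x\|^2\to\int(1+t+\tau_iu)^{-1}d\nu(u)$.
2) For a uniformly random index $k$, the triple $(h^i_k,a_k,w_k)$ converges in law, together with its second moments, to the scalar model (2.7) with parameter $\sigma_i$.

We also use the I-MMSE identity [9]. If $X$ has finite second moment and $N$ is a standard complex Gaussian vector independent of $(X,Y)$, then
$$\frac d{dt}I(X;\sqrt tX+N\mid Y)=\mathbb E\|X-\mathbb E[X\mid Y,\sqrt tX+N]\|^2,$$
and the right side is nonincreasing in $t$.

*Proof of Theorem 3.1.* The last assertion follows from Lemma 3.2(1) and Theorem 2.4. We prove (3.16).

Put $\lambda=\rho^{-2}$. Let $\Theta_k$ be independent uniform phases, and set $\tilde a_k=e^{i\Theta_k}a_k$ and $\tilde w_k=e^{i\Theta_k}w_k$. The phases of $\tilde w$ are independent of $(x,\mu,\zeta)$, so $\tilde w$ carries the same information about $x$ as $y$ does. On the other hand, $\tilde w$ equals $\tilde a$ plus independent white Gaussian noise of variance $1/\lambda$. Define
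$$J_n(t,\lambda)=\tfrac1mI\big((x,\tilde a);(z,\tilde w)\big).$$
The I-MMSE identity applies in both variables:
$$\partial_tJ_n=\tfrac nm\mathrm{mmse}_n(t),\qquad \partial_\lambda J_n=\tfrac1m\mathbb E\|\tilde a-\mathbb E[\tilde a\mid z,\tilde w]\|^2.$$
Both derivatives lie in $[0,1]$, and $J_n(t,0)=\frac nm\log(1+t)$.

Apply the same randomization in the scalar model, and let $j(\sigma,\lambda)=I((a,\tilde a);(h,\tilde w))$. There $h$ is a multiple of $\sqrt\sigma\,a+N$, so (2.10) gives $\partial_\sigma j=1/(1+\sigma+T(\sigma))$. The other derivative is the error in estimating $\tilde a$:
$$\partial_\lambda j=\tilde E(\sigma,\lambda):=\mathbb E\Big|\frac{a\bar w}{|w|}-\eta_\sigma(h,|w|)\Big|^2,\qquad \eta_\sigma(h,r)=\frac{Vr+\rho^2|h|\frac{I_1}{I_0}\big(\frac{2|h|r}{V+\rho^2}\big)}{V+\rho^2}.$$
By dominated convergence $\tilde E$ is continuous, also at $\sigma=\infty$, where $h=a$.

Evaluate the following expression at the solution of (2.14):

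$$J(t,\lambda)=j(\sigma,\lambda)+\frac1\delta\int\log(1+t+\tau u)\,d\nu(u)-\log(1+\sigma+\tau).\tag{3.17}$$

The equations (2.14) say that its partial derivatives in $\sigma$ and $\tau$ vanish. Hence $\partial_tJ=\mathcal E(t)/\delta$ and $\partial_\lambda J=\tilde E(\sigma,\lambda)$. As $\lambda\to0$ we have $\tau\to0$ and $\sigma\to t$, so $J(t,0+)=\frac1\delta\log(1+t)$.

Estimate $x$ by $\hat x^i$, and estimate $\tilde a_k$ by $\eta_{\sigma_i}(h_k^i,|w_k|)\,\tilde w_k/|\tilde w_k|$. Apply Lemma 3.2 and let $i\to\infty$. For all $t,\lambda>0$ this gives

$$\limsup_n\partial_tJ_n\le\partial_tJ,\qquad \limsup_n\partial_\lambda J_n\le\partial_\lambda J.\tag{3.18}$$

Integrating the second inequality from $\lambda=0$ gives $\limsup_nJ_n\le J$.

For the opposite inequality fix $t'>t$. Revealing $x$ can only help in estimating $\tilde a$, and $\|f_k\|\to1$ uniformly by (1.4). Hence $\liminf_n\partial_\lambda J_n\ge\tilde E(\infty,\lambda)$. Combining this with the first inequality in (3.18) and Fatou's lemma,
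$$\begin{aligned}\liminf_n(J_n-J)(t,\lambda)&\ge\liminf_n(J_n-J)(t',\lambda)\\&\ge\int_0^\lambda\big[\tilde E(\infty,l)-\tilde E(\sigma(t',l),l)\big]dl.\end{aligned}$$
Since $\sigma(t',l)\ge t'$, the integral tends to zero as $t'\to\infty$.

Thus $J_n\to J$. Each $J_n$ is concave in $t$ and $J$ is differentiable, so $\partial_tJ_n\to\partial_tJ$. This is (3.16). □

## IV. The Gaussian Limit of the Iteration

Let $\omega$ be the limiting eigenvalue law of $C$. It is $\nu/\delta$ plus a mass $1-1/\delta$ at zero. Call a real polynomial $p$ *centered* if $\int p\,d\omega=0$. For such $p$ the matrices $p(C)$ have bounded norm, and by (1.4) all their entries tend to zero uniformly.

A *diagram* $\mathsf G$ is a connected directed multigraph, loops allowed, with equal in-degree and out-degree at every vertex and a centered polynomial $p_e$ on every edge. All its edge cuts have even size. Put
$$W(\mathsf G)=\frac1m\sum_{(k_v)}\ \prod_{e=(v\to v')}p_e(C)_{k_vk_{v'}},$$
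where the sum runs over all labelings of the vertices by $1,\dots,m$. Let $W^0(\mathsf G)$ be the same sum over injective labelings. A *cactus* is a connected graph in which every edge lies on exactly one cycle.

We use two published results.

- Suppose a connected multigraph has no bridge and its edges carry $m\times m$ matrices. Then the sum over all labelings of the product of their entries has modulus at most $m$ times the product of their operator norms [14].
- A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $r$ classes is crossed by at least $2(r-1)$ edges [16].

*Lemma 4.1:* If a diagram $\mathsf G$ has a loop or is not a cactus, then $W^0(\mathsf G)\to0$.

*Proof. Step 1.* We show that $W(\mathsf G)\to0$ if $\mathsf G$ has a loop or if all its degrees are at least four. A loop carries a diagonal matrix of vanishing norm, so the first case follows from [14].

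Assume there is no loop. If no cut has exactly two edges, let $\mathsf H=\mathsf G$. Otherwise let $\mathsf H$ be induced on a minimal vertex set having exactly two boundary edges. In both cases $\mathsf H$ has at least two vertices.

In the second case add an auxiliary edge between the inner endpoints of the two boundary edges. Every cut of the enlarged graph has a side containing at most one of these endpoints, counted with multiplicity. Its size equals the number of edges leaving that side in $\mathsf G$, which is at least four by minimality.

So in both cases, after any one edge $e_0$ of $\mathsf H$ is deleted, every partition into $r$ classes is crossed by at least $2r-2$ of the remaining edges of $\mathsf H$. Hence $\mathsf H-e_0$ has two edge-disjoint spanning trees.

Fix the label of any one vertex of $\mathsf H$, and sum the absolute value of the product over $\mathsf H$. Apply Cauchy–Schwarz to the two trees, using that rows and columns of $p_e(C)$ have bounded Euclidean norm. The edge $e_0$ contributes a factor $o(1)$ and the other edges are bounded. The sum is therefore $o(1)$, uniformly in the fixed label.

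This settles the case $\mathsf H=\mathsf G$. In the other case, sum over the labels of $\mathsf H$ except those of the inner endpoints. We obtain a matrix, diagonal if the endpoints coincide, whose absolute row and column sums are $o(1)$. Its norm is then $o(1)$. Replace $\mathsf H$ by one edge or loop carrying this matrix. The new graph is connected with even degrees, so [14] applies.

*Step 2.* Let distinct vertices $v,v'$ be joined by four edge-disjoint paths, ignoring directions. Let $\mathsf G/vv'$ be obtained by identifying them. We show by induction on the number of vertices that $W(\mathsf G)-W(\mathsf G/vv')\to0$.

If Step 1 applies to $\mathsf G$, it also applies to $\mathsf G/vv'$. Otherwise some third vertex has one incoming and one outgoing edge, with polynomials $p,p'$. Summing over its label produces $(pp')(C)$. Write $pp'$ as a centered polynomial plus a constant. The first part replaces the two edges by one edge, and the second contracts them. In both smaller diagrams, $v$ and $v'$ either coincide or are still joined by four edge-disjoint paths. The same reduction applies to $\mathsf G/vv'$, which completes the induction.

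*Step 3.* By inclusion–exclusion, $W^0(\mathsf G)$ is a linear combination of sums $W(\mathsf G')$ over quotients $\mathsf G'$ of $\mathsf G$. If $\mathsf G$ has a loop, these vanish in the limit by Step 1.

A loopless diagram that is not a cactus has two vertices $v,v'$ joined by three edge-disjoint paths. Since cuts are even, Menger's theorem gives four. Keep the constraint $k_v\ne k_{v'}$ and expand only the other constraints. Every nonzero term has the form $\pm(W(\mathsf G')-W(\mathsf G'/vv'))$, and Step 2 applies. □

Next we construct the limiting probability space. Start with three independent standard complex Gaussian *generators* $X_1,X_2,X_3$. A *monomial* is a Wick (Hermite) product of generators and their conjugates. Its *charge* is the number of unconjugated factors minus the number of conjugated ones.

Fix a linear basis of the centered polynomials that is orthogonal in $L^2(\omega)$, with null elements allowed. Call a monomial *admissible* if it has charge one and is not a single generator other than $X_1,X_2,X_3$. For every admissible $M$ and every basis polynomial $p$, introduce a new independent circular Gaussian generator $U_{p,M}$ of variance $\mathbb E|M|^2\int p^2d\omega$. Repeat this countably many times.

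Let $\mathcal H$ be the closed span of the admissible monomials. It consists of the square integrable variables of charge one that are orthogonal to all $U_{p,M}$. Set $1\cdot M=M$ and $p\cdot M=U_{p,M}$. This extends bilinearly to real $\varphi\in L^2(\omega)$ and $\xi\in\mathcal H$, with

$$\mathbb E\big[(\varphi\cdot\xi)\overline{(\varphi'\cdot\xi')}\big]=\mathbb E[\xi\bar\xi']\int\varphi\varphi'd\omega.\tag{4.19}$$

Note that $\varphi\cdot\xi-(\int\varphi\,d\omega)\xi$ lies in the closed linear span of the generators $U_{p,M}$.

Each monomial $M$ defines a rooted tree. The root is *decorated* with the Wick product of the $X$-factors of $M$, if there are any. For each factor $U_{p,M'}$ we attach the tree of $M'$ by an outgoing edge carrying $p$. For a conjugated factor we attach the same branch with all arrows reversed and all decorations conjugated. Every non-root vertex has two properties:

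- Its out-degree, minus its in-degree, plus the charge of its decoration, is zero.
- It has a decoration of mean zero, or it is undecorated and has degree at least four.

Let $g^1,g^2,g^3$ be independent standard Gaussian vectors in $\mathbb C^m$. Define $[M]\in\mathbb C^m$ as follows. Its $k$-th entry is a sum over the injective labelings of the tree that give the root the label $k$. Each term is the product of the edge entries $p_e(C)_{k_vk_{v'}}$ and of the decorations evaluated at $(g^1_{k_v},g^2_{k_v},g^3_{k_v})$. Extend $[\,\cdot\,]$ linearly to *polynomials*, that is, formal linear combinations of monomials. Then $[X_j]=g^j$ and $[\bar M]=\overline{[M]}$.

*Lemma 4.2:*

1) For monomials $M_1,\dots,M_r$, we have $\frac1m\sum_k\mathbb E\prod_j[M_j]_k\to\mathbb E\prod_jM_j$.
2) For admissible $M$, we have $\frac1m\mathbb E\|p(C)[M]-[U_{p,M}]\|^2\to0$.

*Proof.* 1) Group the labelings according to which vertices share a label. Each group corresponds to a graph $\mathsf G$ obtained by gluing the roots, and possibly other vertices from different trees. It contributes $W^0(\mathsf G)$ times the expectation of the decorations. If that expectation is nonzero, the two properties above show that $\mathsf G$ is a diagram and that every unglued non-root vertex has degree at least four. By Lemma 4.1 we may assume that $\mathsf G$ is a cactus.

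Choose an end cycle of the cactus. All its vertices except one, say $o$, are non-root vertices of degree two. Each of them is glued, so both its edges lead to its parents. An edge is a parent edge of only one of its endpoints. Hence the cycle has length two. Its edges come from different trees, so $o$ is glued too.

Deleting this cycle changes neither the degree of an unglued vertex nor the parent edges of a remaining vertex. We can therefore repeat the argument. We conclude that $\mathsf G$ is a tree with doubled, oppositely directed edges, in which non-root vertices are glued in pairs, compatibly with their parents.

For such a graph, summing from the leaves and using (1.4) gives $W^0(\mathsf G)\to\prod\int p_ep_{e'}\,d\omega$, the product being over double edges. These gluings are obtained by pairing the $U$-factors with $\bar U$-factors of different $M_j$, and then gluing the paired branches. By induction on depth, the pair $U_{p,M'},\overline{U_{p',M''}}$ contributes $\mathbb E[M'\overline{M''}]\int pp'd\omega$, which is its covariance. The resulting sum is Wick's formula for $\mathbb E\prod_jM_j$.

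2) The $k$-th entry of the difference consists of the terms in which some vertex of the tree of $M$ has the label $k$. For each choice of that vertex we get an injective sum over a rooted graph in which every vertex, including the root, has a parent edge. Expand its mean square as in part 1. In a loopless cactus, the deletion argument would show that all edges are parent edges of non-root vertices. This is impossible here, so every contribution vanishes by Lemma 4.1. □

For random vectors $\mathbf v\in\mathbb C^m$ and a square integrable variable $\xi$ on the limiting space, write $\mathbf v\leadsto\xi$ if
$$\tfrac1m\mathbb E\|\mathbf v-[P]\|^2\to\mathbb E|\xi-P|^2\quad\text{for every polynomial }P.$$
Lemma 4.2 gives $[P]\leadsto P$. By the triangle inequality, $\mathbf v\leadsto\xi$ holds exactly when there are polynomials $P_j\to\xi$ with $\lim_j\limsup_n\frac1m\mathbb E\|\mathbf v-[P_j]\|^2=0$.

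*Lemma 4.3:* Suppose $\mathbf v^j\leadsto\xi_j$ for $1\le j\le r$.

1) For a uniformly random $k$, the vector $(\mathbf v^j_k)_j$ converges to $(\xi_j)_j$ in law, together with its second moments.
2) If $\Psi$ is continuous with at most linear growth and is applied entrywise, then $\Psi(\mathbf v^1,\dots,\mathbf v^r)\leadsto\Psi(\xi_1,\dots,\xi_r)$.
3) If $\xi_1\in\mathcal H$ and $\varphi$ is real and continuous on $\{0\}\cup[A,B]$, then $\varphi(C)\mathbf v^1\leadsto\varphi\cdot\xi_1$.

*Proof.* For the vectors associated with generators, part 1 follows from Lemma 4.2(1) by the method of moments. The same lemma shows that $[P]$ differs by $o(1)$, in normalized mean square, from $P$ evaluated entrywise at those vectors. This proves part 1 for polynomials, and approximation gives the general case.

Part 2 follows by applying part 1 to $\mathbf v^1,\dots,\mathbf v^r,[P]$.

For polynomial $\varphi$ and finite combinations of admissible monomials, part 3 is Lemma 4.2(2). The general case follows by approximation, since $\|\varphi(C)\|\le\sup|\varphi|$. □

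*Proof of Lemma 3.2.* Let $O=F\mathbf S^{-1/2}$, which is an isometry. Realize the model as $x=O^*g^1$, $\zeta=O^*g^2$, $\mu=\rho g^3$. Then $a=C^{1/2}g^1\leadsto\mathsf a:=\sqrt u\cdot X_1$, where $u$ denotes the spectral variable.

The induction hypothesis for $i\ge1$ is that $e^i-a\leadsto\varepsilon$, where $\varepsilon\in\mathcal H$ is orthogonal to $X_1,X_2$ and $\mathbb E|\varepsilon|^2=1/\tau_i$. For $i=0$ no hypothesis is needed, because all terms containing $\varepsilon$ below are absent.

Write $\tau=\tau_i$ and $V=1/(1+\sigma_i)$, and let $\Pi$ be the projection onto the range of $C$. From (3.15),

$$O(\hat x^i-x)=\big((1+t)I+\tau C\big)^{-1}\Big(\Pi(\sqrt t\,g^2-g^1)+\tau C^{1/2}(e^i-a)\Big).\tag{4.20}$$

Lemma 4.3 and (4.19) now give assertion 1.

Multiplying (4.20) by $C^{1/2}$ shows that $F\hat x^i-a\leadsto d$, where
$$d=\frac{\sqrt u}{1+t+\tau u}\cdot(\sqrt tX_2-X_1)+\frac{\tau u}{1+t+\tau u}\cdot\varepsilon.$$
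Put $E=\int u(1+t+\tau u)^{-1}d\omega$. By (2.13), $E=V/(1+\tau V)$. By (4.19),
$$\mathbb E|d|^2=E,\qquad\mathbb E[d\bar\varepsilon]=E,\qquad\mathbb E[d\bar{\mathsf a}]=-E,\qquad\mathbb E[\varepsilon\bar{\mathsf a}]=0.$$
Furthermore $h^i\leadsto\mathsf h:=\mathsf a+(1+\tau V)(d-\tau E\varepsilon)$.

Both $\mathsf a$ and $\mathsf h$ lie in the closed linear span of the generators other than $X_3$. They are therefore jointly circular Gaussian and independent of $X_3$. The identities above give
$$\mathbb E|\mathsf a|^2=1,\qquad\mathbb E|\mathsf a-\mathsf h|^2=\mathbb E[(\mathsf a-\mathsf h)\bar{\mathsf a}]=V.$$
So $(\mathsf h,\mathsf a,\mathsf a+\rho X_3)$ has the law (2.7), which proves assertion 2.

Finally, $e^{i+1}-a\leadsto\varepsilon':=e_{\sigma_i}(\mathsf h,|\mathsf a+\rho X_3|)-\mathsf a$. This variable has charge one. By Section II it is orthogonal to $\mathsf a$ and $\mathsf h$ and has variance $1/\tau_{i+1}$. For any generator other than $X_3$, the conditional expectation given $(\mathsf a,\mathsf h,X_3)$ is a linear combination of $\mathsf a$ and $\mathsf h$. Hence $\varepsilon'$ is orthogonal to all those generators, which closes the induction. □

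## V. The Weak Recovery Problem

Some side information is unavoidable in a formula that covers all incoherent frames. An orthogonal sum of many copies of an incoherent frame is again incoherent, and each summand has its own undetermined phase. The next result shows that the amount needed is negligible compared with $n$.

For $\epsilon>0$ define the *list risk*, which involves no pilot:
$$\mathcal L_n(\epsilon)=\inf\ \tfrac1n\mathbb E\min_{1\le i\le e^{\epsilon n}}\|x-\hat x_i(y)\|^2.$$
The infimum is over all lists of estimators. Let $\tau_*$ be the limit of the solution $\tau$ of (2.14) as $t\downarrow0$, and put
$$\mathcal E_0=\int\frac{d\nu(u)}{1+\tau_*u},\qquad \chi=\lim_n\frac1m\sum_{k\ne l}|\langle f_k,f_l\rangle|^2=\frac1\delta\int u^2d\nu-1.$$

*Theorem 5.1:* Assume the model (1.1), with $x\sim\mathbb C\mathcal N(0,I_n)$ and an incoherent sequence of frames with $\delta\ge3$.

1) Both $\liminf_n\mathcal L_n(\epsilon)$ and $\limsup_n\mathcal L_n(\epsilon)$ tend to $\mathcal E_0$ as $\epsilon\to0$.
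2) Every estimator, biased or not, satisfies $\liminf_n\frac1n\mathbb E\min_\varphi\|x-e^{i\varphi}\hat x(y)\|^2\ge\mathcal E_0$.
3) $\mathcal E_0<1$ if and only if $\chi>(1+\rho^2)^2$.
4) As $\rho\to0$, we have $\mathcal E_0\sim\frac{2(\delta-1)}{\delta-2}\,\rho^2\int u^{-1}d\nu(u)$.

With the phases retained, the error at high SNR is $\rho^2\int u^{-1}d\nu$. Losing them therefore costs a factor that depends only on the redundancy. This factor is $3$ when $\delta=4$.

*Proof.* 1) Let $i^*$ be the index of the best entry of a list. Then
$$I(x;z\mid y)-I(x;z\mid y,i^*)=I(i^*;z\mid y)\le\epsilon n.$$
By the I-MMSE identity, the first term is at least $nt\,\mathrm{mmse}_n(t)$ and the second is at most $t\,\mathbb E\|x-\hat x_{i^*}\|^2$. Thus, for every frame,

$$\mathcal L_n(\epsilon)\ge\mathrm{mmse}_n(t)-\epsilon/t.\tag{5.21}$$

Let $n\to\infty$, then $\epsilon\to0$, then $t\to0$. This gives the lower bound.

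For the upper bound choose $t>0$ with $(1+t)^2<e^\epsilon$. Draw $N=\lfloor e^{\epsilon n}\rfloor-1$ independent copies $z^i$ of $z$, independent of $(x,y)$. Form the list consisting of $0$ and the vectors $\mathbb E[x\mid y,z=z^i]$.

Replacing a uniformly chosen $z^i$ by the true pilot changes the joint law by the density $\frac1N\sum_ip(z^i\mid x)/p(z^i)$. Its variance is at most $(1+t)^{2n}/N\to0$. The error of the list is at most $\|x\|^2$. By Cauchy–Schwarz, its expected normalized error is therefore at most $\mathrm{mmse}_n(t)+o(1)$. Fixing a good realization of the $z^i$ gives $\limsup_n\mathcal L_n(\epsilon)\le\mathcal E(t)\le\mathcal E_0$.

2) Apply part 1 to the list of products of $\hat x$ with the $n$-th roots of unity. Rounding the optimal phase increases the distance by at most $\pi\|x\|/n$.

3) At $t=0$, the function $L$ is concave with $L(0)=0$ and $L'(0)=\chi$. If $\tau_*>0$, then $\tau_*$ and $\sigma_*=L(\tau_*)$ solve (2.14) with $t=0$. Lemma 2.3 then gives $\chi\ge\sigma_*/\tau_*>(1+\rho^2)^2$.

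Conversely, if $\chi>(1+\rho^2)^2$, then $L(T(\sigma))>\sigma$ on an interval $(0,\sigma')$ when $t=0$. The same holds for every $t>0$, so $\tau_*\ge T(\sigma')>0$.

4) For small $\rho$ we have $\tau_*>0$, because $\chi\ge\delta-1\ge2$. Consider (2.12) at $\sigma_*$. The bounds $R\ge2$ and $b\le\frac25$ keep $v=\rho^2s$ away from zero. Hence $s$, $\sigma_*$ and $\tau_*$ tend to infinity, and $b\to0$ because $\Gamma(s)\to\frac12$.

It follows that $R=L(\tau_*)/\tau_*\to\delta-1$, and so $v\to(\delta-2)/\delta$. The second formula in (2.12) gives $1/(\rho^2\tau_*)\to2(\delta-1)/(\delta-2)$. □

## VI. The Case of Arbitrary Frames

The ratio $\kappa=B/\rho^2$ is the largest SNR that the frame provides in any direction of the signal space. With the phases retained, a tight frame has error $1/(1+\kappa)<1$ for every $\kappa>0$. Without them there is a threshold that no design can avoid. Spectral criteria of this kind are known for spins of fixed length [3]. Here the unknown phases are attached to unbounded amplitudes, and we argue differently.

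*Theorem 6.1:* Assume the model (1.1), with $x\sim\mathbb C\mathcal N(0,I_n)$ and any frame for which $\kappa=B/\rho^2<1$. For all $n$, $m$ and $t>0$,

$$\mathrm{mmse}_n(t)\ge1-\frac t{1-\kappa^2}.\tag{6.22}$$

Moreover, every unit-norm estimator $\hat x(y)$ satisfies

$$\frac1n\mathbb E|\langle x,\hat x(y)\rangle|^2\le\frac1n+\frac\kappa{\sqrt{n(1-\kappa^2)}}.\tag{6.23}$$

The theorem rests on a property of Gaussian vectors.

*Lemma 6.2:* Let $w\sim\mathbb C\mathcal N(w_0,K^{-1})$, $y_k=|w_k|^2$ and $\phi=\mathbb E[w\mid y]$. For every $k$,
$$\operatorname{Re}\mathbb E\big[\bar\phi_k\,(K(\phi-w_0))_k\big]\le\tfrac12K_{kk}\,\mathbb E|\phi_k|^2.$$

*Proof.* Let $p$ be the density of $y$, and write $\partial_k=\partial/\partial y_k$. Both $\phi$ and $\log p$ are defined by integrals over the torus of phases. As functions of the moduli $|w_l|$ they are smooth with polynomially bounded derivatives. Also $|\phi_k|^2\le y_k$. This justifies the integrations by parts below, with no boundary terms.

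Gaussian integration by parts gives
$$\mathbb E\big[\bar\phi_k(K(w-w_0))_k\big]=\mathbb E[w_k\,\partial_k\bar\phi_k].$$
Condition both sides on $y$ and take real parts. The quantity to be bounded equals
$$\tfrac12\mathbb E\,\partial_k|\phi_k|^2=-\tfrac12\mathbb E\big[|\phi_k|^2\partial_k\log p\big].$$
Integrating first over the phase of $w_k$ shows that $e^{K_{kk}y_k}p(y)$ is a positive mixture of functions $I_0(c\sqrt{y_k})$, where $c$ and the weights do not depend on $y_k$. These functions are nondecreasing, so $-\partial_k\log p\le K_{kk}$. □

*Proof of Theorem 6.1.* Rescale the frame so that $\rho=1$ and $B=\kappa$, and condition on $z$. Then $x$ has mean $x_0=\sqrt t\,z/(1+t)$. The vector $w=Fx+\mu$ has mean $w_0=Fx_0$ and inverse covariance $K=(I+C/(1+t))^{-1}\le I$.

Put $\psi=\phi-w_0$, which has mean zero. Summing Lemma 6.2 over $k$ gives
$$\mathbb E\langle(2K-I)\psi,\psi\rangle\le\|w_0\|^2\le\kappa\|x_0\|^2.$$
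The posterior mean of $x$ is $x_0+F^*K\psi/(1+t)$. Every eigenvalue $c$ of $C/(1+t)$ lies in $[0,\kappa]$, so
$$\frac c{(1+c)^2}\le\frac\kappa{1-\kappa^2}\cdot\frac{1-c}{1+c}.$$
Therefore $KCK/(1+t)^2\le\frac\kappa{1-\kappa^2}(2K-I)$. Averaging over $z$,
$$\mathbb E\big\|\mathbb E[x\mid y,z]\big\|^2\le\Big(1+\frac{\kappa^2}{1-\kappa^2}\Big)\mathbb E\|x_0\|^2\le\frac{nt}{1-\kappa^2}.$$
This is (6.22).

Let $X=\mathbb E[xx^*\mid y]$. Given $y$, the law of $x$ has Gaussian tails and is invariant under a global phase. Hence $\mathbb E[x\mid y,z]=\sqrt t\,X\zeta+o(\sqrt t)$ almost surely as $t\to0$. Fatou's lemma gives $\mathbb E\|X\|_F^2\le n/(1-\kappa^2)$, where $\|\cdot\|_F$ is the Frobenius norm. Since $\mathbb EX=I$, we get $\mathbb E\|X-I\|_F^2\le n\kappa^2/(1-\kappa^2)$. Finally,
$$\mathbb E|\langle x,\hat x\rangle|^2=\mathbb E\langle X\hat x,\hat x\rangle\le1+\mathbb E\|X-I\|_F,$$
which gives (6.23). □

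By (5.21), lists of vanishing rate are also useless when $\kappa$ is a constant below one. This statement fails for every $\kappa>2+2\sqrt2$. To see it, take incoherent unit-norm tight frames with $\delta=4+2\sqrt2$, for instance harmonic frames with a random set of frequencies. For them $\chi=(1+\sqrt2)^2$. Theorem 5.1(3) gives $\mathcal E_0<1$ exactly when $\rho^2<\sqrt2$, that is, when $\delta/\rho^2>2+2\sqrt2$.

## VII. Conclusion

For a white Gaussian signal and incoherent frames of redundancy at least three, the Fisher information function of [1] determines the limiting Bayes risk of the non-AWGN model at every noise level. The frame enters only through its spectrum, so deterministic frames in this class perform exactly as random ones do. With any fixed pilot, the iteration (3.15) is asymptotically optimal.

Three questions are left open. We do not treat $\delta<3$, where some restriction on the optimality of the iteration is expected: [12] reports numerically an algorithmic gap for noiseless Haar frames with $2<\delta<2.265$. We do not determine which frames attain $\mathcal E_0$ with a single estimator and no pilot. Finally, the smallest SNR at which some frames allow weak recovery with a vanishing pilot lies between $1$ and $2+2\sqrt2$, and we do not know its value.
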